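# It Takes Two: Truthful Partial Land Allocation with Any Number of Mutual Friends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of plots of land, without money, to buyers who care about their own plot and about having friends next door. Elkind, Patel, Tsang and Zick obtained truthful welfare guarantees when every buyer has at most one friend. We remove this restriction. As in their welfare analysis, plot values are binary, and friendships are mutual and have a common value $\varphi$. Unlike them, we allow the mechanism to leave some buyers without a plot.

For $\varphi\ge1$, we give a universally truthful $O(\log n)$-approximation to the optimal social welfare, for every friendship network on $n$ buyers and every map. The construction is a black-box reduction: any $\alpha$-approximation algorithm for placing friends on adjacent plots yields a truthful $O(\alpha\log n)$-approximation with polynomial overhead. If friendships need not be mutual, every truthful mechanism loses a factor of $\Omega(n/\log n)$, even on a star. For arbitrary $\varphi>0$ we achieve the ratio $\rho+O(\log n)$, where $\rho$ is the Hall ratio of the map. No truthful mechanism beats $\rho-2$ when $\varphi$ is small and the map has enough isolated plots. On maps of bounded degree with $\varphi\ge1$, we obtain a constant ratio in polynomial time while housing every buyer.

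## 1 Introduction

A village is about to lease a new set of plots. The applicants have known each other for years: some belong to large extended families, some to overlapping circles of friends, and some only want a plot with a view. The village council has the map, but it knows neither the applicants' tastes nor their friendships, and it may not use payments to find them out.

Elkind et al. [11] introduced this problem and designed mechanisms for the case where friends come in disjoint pairs. A buyer with one friend is easy to serve: she picks a plot, and her friend moves in next door. Larger networks are much harder. A buyer can claim many friends in order to obtain a central plot, or conceal one friend in order to be placed among three others. Even with complete information, the problem contains Densest $k$-Subgraph.

The council does have one advantage: every friendship is known to two people. It is not obvious how to use this. When two reports disagree, the council cannot tell who lied, and honesty must remain the best policy whatever the others say. We therefore ask *whether mutual friendship can take the place of money, so that a truthful mechanism finds a good allocation for every social network and every map.*

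### 1.1 Our Contributions

We answer this question positively, up to a logarithmic factor. We assume binary plot values and mutual friendships of a common value $\varphi$. Unless stated otherwise, some agents may be left unassigned.

Our main result (Theorem 4.8) is a universally truthful mechanism with approximation ratio
$$\min\Big\{\rho,\ \frac{4}{\min\{1,\varphi\}}\Big\}+O\big(\min\{\Delta,\ \alpha\log n\}\big).$$
Here $\Delta$ is the maximum degree of the plot graph, and $\rho$ is its Hall ratio, which is at most its chromatic number. The parameter $\alpha$ is the ratio of any algorithm for maximizing the number of adjacent pairs of friends under complete information. If running time is ignored, then $\alpha=1$, and the ratio is $O(\log n)$ on every map when $\varphi\ge1$. On planar maps we obtain $O(\log n)$ in polynomial time for every $\varphi>0$.

The main tool is *cross-voting*, in which the positions of each of two groups of agents are decided by the reports of the other group. Truthfulness holds whatever the others report. Reciprocity is used only to show that the two halves of the allocation fit together.

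The number of unassigned agents can be kept small (Theorem 4.10). For $\varphi\ge1$, we can house a $1-\varepsilon$ fraction of the agents with ratio $O(\varepsilon^{-4}\log n)$, or all of them with ratio $O(\Delta^4)$.

We also prove two lower bounds, both of which hold even for truthfulness in expectation. Without reciprocity, the best ratio on a star is $\Omega(n/\log n)$. With reciprocity, the term $\rho$ is necessary on every map, up to an additive constant, once $\varphi$ is small and enough isolated plots are added. We do not know whether the logarithmic term is necessary, and we have not optimized the constants, which are large.

### 1.2 Related Work

The closest work is that of Elkind et al. [11], whose mechanisms house every agent. With at most one friend per agent, binary values and $\varphi>1$, they obtain the ratio $2\varphi+2$, or $4$ if friendships cannot be misreported. They also give an instance on a star where a truthful mechanism that houses everyone has welfare at most $2/n+2\varphi$, against an optimum of $1+2\varphi$. Thus a sublinear ratio that is independent of $\varphi$ requires partial allocations. Aziz [4] allows partial allocations in this model, and shows that strategyproofness, Pareto optimality and individual rationality are incompatible when plots or neighbors can be unacceptable.

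Bodlaender et al. [7] study the complexity of seat arrangement with known preferences. Wright and Vorobeychik [20] study incentives in team formation with size limits, and Flammini et al. [12] give strategyproof mechanisms for hedonic games without such limits. Leng and Roy [17] analyze serial dictatorship for roommates. Anshelevich and Sekar [3] give a truthful mechanism for Densest $k$-Subgraph with metric weights. Bloch et al. [6] consider peer selection with mutual relationships, and note that detecting inconsistent reports need not help in obtaining dominant strategies. Without friendships, binary values admit truthful constant-factor approximations [1, 10]. We are not aware of an earlier polylogarithmic truthful guarantee for arbitrary friendship and plot graphs.

Several of our ingredients have precedents. Letting one random group of agents select from another comes from impartial selection [2], and withholding resources is a familiar substitute for payments [9]. Balcan et al. [5] combine random sampling with uniform convergence to reduce auction design to algorithm design. Our Mirror mechanism borrows the sampled greedy process of Korula and Pál [16]. Our Survey mechanism matches a newcomer according to an optimal matching of a sample, as do Kesselheim et al. [15] and, with prices, Reiffenhäuser [19]. Kaplan et al. [14] analyze a greedy version of this rule with a fixed sample. In our setting nobody pays the prices, and the weights of an agent's edges are reported by other agents.

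## 2 Model and Preliminaries

There is a set of agents $N=\{1,\dots,n\}$ and a public *plot graph* $\mathcal G=\langle\mathcal V,\mathcal E\rangle$ with $n$ plots and maximum degree $\Delta\ge1$. We write $v\sim w$ if $v$ and $w$ are adjacent. An *allocation* $A$ is an injective map from a subset of $N$ to $\mathcal V$. It is *complete* if every agent receives a plot.

The private type of agent $i$ consists of a valuation $u_i:\mathcal V\to\{0,1\}$ and a set of friends $S_i\subseteq N\setminus\{i\}$. Each friendship has the public value $\varphi>0$. An unassigned agent has utility $0$, and an assigned agent has utility
$$U_i(A)=u_i(A(i))+\varphi\cdot|\{j\in S_i: A(j)\sim A(i)\}|.$$
The *social welfare* is $\mathrm{SW}(A)=\sum_iU_i(A)$, and $\mathrm{OPT}$ is its maximum. Extending an allocation hurts nobody, so $\mathrm{OPT}$ is attained by a complete allocation.

An instance is *reciprocal* if $j\in S_i\Leftrightarrow i\in S_j$. Its friendships then form an undirected graph $F$. We say that $i$ *names* $j$ if $j$ belongs to the set that $i$ reports.

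A deterministic mechanism is *truthful* if no agent, of any type, can gain by misreporting her valuation, her friends or both. This must hold whatever the others report, and their reports need not be reciprocal. A randomized mechanism is *universally truthful* if it is truthful for every choice of its random bits. It is *truthful in expectation*, which is weaker, if no misreport increases expected utility. A mechanism has *ratio* $r$ if $\mathbb E[\mathrm{SW}(A)]\ge\mathrm{OPT}/r$ on every truthfully reported reciprocal instance. Until Section 5, all welfare statements refer to such instances.

A friendship is *realized* if the two friends occupy adjacent plots. Let $e(A)$ be the number of realized friendships, and let $P(A)$ be the total value that agents have for their own plots. Denote the maxima of these quantities by $e^*$ and $P^*$. Then
$$\mathrm{SW}(A)=P(A)+2\varphi\, e(A),\qquad \mathrm{OPT}\le P^*+2\varphi\, e^*.\tag{1}$$
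An *$\alpha$-approximation algorithm for $\mathcal G$* takes any friendship graph on $N$ and returns an allocation that realizes, in expectation, at least a $1/\alpha$ fraction of the maximum number of friendships. We may assume that this allocation is complete.

The *Hall ratio* of $\mathcal G$ is $\rho=\max_{\varnothing\ne U\subseteq\mathcal V}|U|/\mathrm{ind}(U)$, where $\mathrm{ind}(U)$ is the size of a largest independent subset of $U$. Finally, let $\nu$ be the smaller of the matching numbers of $F$ and $\mathcal G$.

**Lemma 2.1.** *Any set of friendships that are realized by one allocation and form a graph of maximum degree at most $d$ has size at most $2d\nu$. In particular, $e^*\le2\Delta\nu$.*

*Proof.* A maximal matching in this graph gives a matching in both $F$ and $\mathcal G$. It therefore has at most $2\nu$ endpoints, and these cover all the edges. ∎

## 3 Plot Allocation Mechanisms

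By (1), it suffices to approximate $P^*$ and $e^*$ separately and to randomize between the two mechanisms. Each of them, however, must be truthful for agents who care about both plots and friends.

### 3.1 Mechanisms for Plot Values

Our first mechanism, **Invite-SD**, extends the choose-adjacent serial dictatorship of [11] to many friends. It processes the agents in a fixed order, skipping those who are already placed. For the current agent, it uses her report to compute the highest utility she has in any extension of the current allocation. If this utility is positive, it adopts a minimal extension that attains it. Such an extension places her, and possibly some of her friends next to her. In a final step, the remaining agents receive the remaining plots.

**Proposition 3.1.** *Invite-SD is truthful, runs in polynomial time, and returns a complete allocation with $\mathrm{SW}(A)\ge\min\{1,\varphi\}P^*/4$.*

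*Proof.* An agent's report is read only on her turn. Whatever she reports, the outcome extends the current allocation, and the truth secures her best such extension. This extension can be found by trying each free plot and filling as many of its free neighbors as possible with her unplaced friends.

Suppose that $K$ agents are placed before the final step. A turn that places an agent and $t$ friends gives her utility at least $\min\{1,\varphi\}\max\{1,t\}\ge\min\{1,\varphi\}(1+t)/2$. Hence $\mathrm{SW}(A)\ge\min\{1,\varphi\}K/2$. If $u_i(v)=1$, then $i$ or $v$ is used before the final step, so $P^*\le2K$. ∎

When $\varphi$ is small, it may be better to keep the agents apart. Call an allocation *feasible* if its occupied plots form an independent set and every assigned agent reports value $1$ for her plot. The mechanism **Spread** returns a feasible allocation of maximum size, breaking ties by a fixed order on allocations. The argument for its truthfulness is the standard one for private bipartite graphs [10].

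**Proposition 3.2.** *Spread is truthful and has $\mathrm{SW}(A)\ge P^*/\rho$. Given a proper coloring of $\mathcal G$ with $\chi$ colors, a truthful polynomial-time variant has $\mathrm{SW}(A)\ge P^*/\chi$.*

*Proof.* No agent ever has a neighbor. Suppose that $i$ is unassigned in the truthful outcome $A$, and that a misreport leads to an outcome $A'$ with $u_i(A'(i))=1$. Then $A$ and $A'$ are both feasible under both reports, which contradicts the use of a fixed order.

Some allocation gives $P^*$ plots to agents who value them, and at least $P^*/\rho$ of these plots form an independent set. For the variant, require all occupied plots to have the same color and break ties lexicographically. This amounts to solving $\chi$ bipartite matching problems. ∎

Spread realizes no friendships at all. Invite-SD may realize very few, even if the order is random.

**Example 3.3.** Let $\mathcal G$ be a star with $n=k^2+1$ plots, and let all plot values be $0$. One agent has $k$ friends, who have no other friends. The other $k^2-k$ agents form disjoint pairs. Then $e^*=k$. If the first agent belongs to a pair, that pair takes the center and only one friendship is realized. Thus $\mathbb E[e(A)]\le1+k(k+1)/n<3$.

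To do better, we must identify well-connected agents without taking their word for it.

### 3.2 Cross-Voting Mechanisms

A *cross-voting mechanism* first draws a random set of *witnesses*, independently of the reports. Witnesses receive no plots. Using only its random bits and the witnesses' reports, the mechanism then fixes a *setup*, which consists of:

- disjoint sets of non-witnesses $H$ (*hosts*) and $L$ (*guests*);
- disjoint sets $\mathcal V_H$ (*host plots*) and $\mathcal V_L$ (*guest plots*);
- a map $h:H\to\mathcal V_H$, not necessarily injective;
- a set of *admissible* pairs in $H\times L$;
- a *price* $\pi(\ell,v)$ for each $\ell\in L$ and $v\in\mathcal V_L$.

It then holds two elections, with all ties broken by fixed orders.

*Host election.* Each plot $a\in h(H)$ goes to the host $i\in h^{-1}(a)$ who is named by the most guests $\ell$ with $(i,\ell)$ admissible.

*Guest election.* The *score* $s(\ell,v)$ is the number of hosts $i$ such that $(i,\ell)$ is admissible, $i$ names $\ell$, and $h(i)\sim v$. Each guest $\ell$ is entered as an *applicant* for the guest plot that maximizes $s(\ell,v)-\pi(\ell,v)$, provided that this maximum is positive. Each guest plot goes to its highest-scoring applicant, if it has one.

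All other agents are unassigned. Note that a host's report counts whether or not she wins a plot.

From the viewpoint of an agent, we rank the possible states of a plot as follows: occupied by a friend is best, vacant is next, and occupied by a non-friend is worst.

**Lemma 3.4.** *Fix the random bits of a cross-voting mechanism and the reports of all agents but one. Her report does not affect which plot she receives, if any. If she receives a plot, the truthful report gives every adjacent plot the best state that she can achieve for it. In particular, the mechanism is universally truthful.*

*Proof.* Witnesses never receive a plot, and the other agents cannot affect the setup. So it suffices to consider guests and hosts.

A guest's report has no effect on the guest plots. In the host election, switching to the truth weakly increases the vote counts of her friends and weakly decreases all others. Hence a plot that was won by a friend is still won by a friend. The set of occupied host plots does not change.

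The report of a host $i$ has no effect on the host plots. Suppose that she switches to the truth. The scores of each guest either stay the same, or change by the same amount on *all* guest plots adjacent to $h(i)$ and nowhere else. This amount is $+1$ for a friend and $-1$ for a non-friend.

Fix a guest plot $v\sim h(i)$. A friend who applied for $v$ still does so, and her score has not fallen. A non-friend who now applies for $v$ also did so before, and her score has not risen. Thus, if a friend won $v$ before, a friend wins it now. If $v$ was vacant, no non-friend applies for it now. ∎

We are therefore free to compute the setup from the witnesses' reports in any way we like.

## 4 Social Welfare Maximization

We design two setups. The first realizes $\Omega(\nu)$ friendships. The second realizes $\Omega(e^*/(\alpha\log n))-O(\nu)$ friendships.

### 4.1 The Mirror Mechanism

Fix a maximum matching $\{a_1,b_1\},\dots,\{a_k,b_k\}$ in $\mathcal G$, and let $\mathcal V_H=\{a_1,\dots,a_k\}$ and $\mathcal V_L=\{b_1,\dots,b_k\}$. A vote cast from $a_c$ counts at every adjacent guest plot, so we cannot simply send the chosen guest to $b_c$. The next lemma lets us spread the guests evenly all the same.

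**Lemma 4.1.** *One can compute in polynomial time a distribution over linear orders of $\mathcal V_L$ such that, for every $v\in\mathcal V_L$,*
$$\sum_{c=1}^k\Pr[v\text{ is the first neighbor of }a_c\text{ in the order}]\le1.$$

*Proof.* Let the *load* of $v$ under an order be the number of plots $a_c$ whose first neighbor is $v$. Given a probability vector $y$ on $\mathcal V_L$, sort the plots by increasing $y_v$. The $y$-weighted load is then
$$\sum_c\min\{y_v: v\in\mathcal V_L,\ v\sim a_c\}\le\sum_cy_{b_c}=1.$$
The minimax theorem gives the distribution. Sorting is a separation oracle for the dual of the corresponding linear program, so the ellipsoid method finds it in polynomial time [13]. ∎

**Mirror** uses its witnesses to make the admissible friendships so sparse that the two elections often select the two ends of the same friendship. Its setup is computed as follows, with all random choices independent.

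1. Put each agent in $X$ or $Y$ with equal probability. Each member of $X$ is a witness with probability $3/4$. Each member of $Y$ is a witness with probability $1/2$, and a guest otherwise.
2. Set $c=1$ and $Y'=Y$. Scan $X$ in increasing order, stopping if $c$ exceeds $k$.
   - If the current agent is a witness who names a member of $Y'$, delete the smallest such member from $Y'$ and increase $c$ by one.
   - If the current agent $i$ is not a witness, make her a host, and set $h(i)=a_c$ and $Y_i=Y'$.
3. For a host $i$ and a guest $\ell\in Y_i$, call $(i,\ell)$ *eligible* if no witness $w\in Y_i$ with $w<\ell$ names $i$. Make each eligible pair admissible with probability $q=1/24$.
4. For each guest $\ell$, draw an order from Lemma 4.1. Let $\pi(\ell,v)$ be the rank of $v$ in this order, divided by $k+1$.

**Theorem 4.2.** *Mirror is universally truthful, runs in polynomial time, and has $\mathbb E[e(A)]\ge\nu/4096$. This holds even if the numbers of agents and plots differ.*

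*Proof.* Truthfulness follows from Lemma 3.4, and the running time from Lemma 4.1.

Call an agent of $X$ *live* if the scan reaches her and she has a friend in $Y'$ at that time. Her *target* is the smallest such friend. Let $T$ be the number of live agents.

Fix a matching of $\nu$ edges in $F$. Let $\nu'$ count those that join a witness in $X$ to a member of $Y$, so that $\mathbb E\nu'=3\nu/8$. Either there are $k\ge\nu$ live witnesses, or the live witnesses and their targets form a maximal matching between the witnesses in $X$ and the set $Y$. In both cases $T\ge\nu'/2$. Hence $\mathbb ET\ge3\nu/16$.

Let $Z$ be the number of live hosts. Whether an agent is live is determined before we examine whether she is a witness, so $\mathbb EZ=\mathbb ET/4$.

Call a live agent *fresh* if no earlier live agent had the same value of $c$ or the same target. Among the live agents with a given value of $c$, all but the last are hosts. The same is true of the live agents with a given target. Thus at most $2Z$ live agents are not fresh, and the expected number of fresh agents is at least $\mathbb ET/2$. Freshness is also determined before an agent's role is examined, so the expected number of fresh hosts is at least $\mathbb ET/8$.

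Call $(i,\ell)$ *primary* if $i$ is a fresh host, $\ell$ is her target, and $\ell$ is a guest. By reciprocity, primary pairs are eligible. They have distinct plots $h(i)$ and distinct guests. Let $m$ be their number, and let $Q$ be the number of eligible pairs of friends.

The scan does not depend on which members of $Y$ are witnesses, so each target is a guest with probability $1/2$. Only live hosts contribute to $Q$. Each contributes the number of her friends in $Y_i$ that precede all her witness friends in $Y_i$, which has expectation at most $\sum_{j\ge1}2^{-j}=1$. Therefore
$$\mathbb Em\ge\mathbb ET/16,\qquad\mathbb EQ\le\mathbb ET/4.$$

Now condition on all choices in step 1. For a primary pair $(i,\ell)$, let $v_\ell$ be the first neighbor of $h(i)$ in $\ell$'s order. Prices lie in $(0,1)$, so $i$ wins $h(i)$ and $\ell$ wins $v_\ell$ whenever the following hold:

- (a) the pair $(i,\ell)$ is admissible;
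- (b) no other admissible pair of friends $(i',\ell')$ has $h(i')=h(i)$ or $\ell'=\ell$;
- (c) no other guest applies for $v_\ell$.

In expectation, $qm$ primary pairs satisfy (a). Each eligible pair of friends conflicts with at most two primary pairs in the sense of (b). Hence, in expectation, at most $2q^2Q$ primary pairs satisfy (a) and violate (b).

The application of a guest $\ell'$ depends only on her own order and on the admissibility of her own pairs. So the expected number of primary pairs that satisfy (a) and violate (c) is at most
$$q\sum_{v}\ \sum_{(i,\ell)\text{ primary}}\Pr[v_\ell=v]\ \sum_{\ell'}\Pr[\ell'\text{ applies for }v]\ \le\ q\sum_{\ell'}\Pr[\ell'\text{ applies}]\ \le\ q^2Q.$$
The first inequality uses Lemma 4.1. The second holds because every applicant belongs to an admissible pair of friends. Altogether,
$$\mathbb E[e(A)]\ge q\,\mathbb Em-3q^2\,\mathbb EQ\ge\mathbb ET/768\ge\nu/4096.\qquad∎$$

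### 4.2 The Survey Mechanism

When $e^*$ is much larger than $\nu$, a good allocation must match the structure of $F$ to that of $\mathcal G$. **Survey** learns where to put the hosts from one group of witnesses, and learns the prices from another.

The danger is overfitting: an algorithm may find host positions that suit the first group of witnesses and nobody else. We prevent this by keeping each host position only with probability
$$p=1/\lceil2048\ln n\rceil.$$
Given an $\alpha$-approximation algorithm, the setup is as follows.

1. Put each agent independently in $R$, $W_0$, $W_1$ or $L$, with probabilities $\frac27,\frac27,\frac27,\frac17$. The witnesses are $W_0\cup W_1$, and the guests are $L$.
2. Let $F_0$ be the undirected graph on $N$ in which each $w\in W_0$ is joined to the members of $R$ that she names. Run the algorithm on $F_0$, without telling it the agents' roles. Let $A_0$ be its output.
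3. Make each plot independently a host plot with probability $p$, and a guest plot otherwise. The hosts are the agents $i\in R$ for whom $A_0(i)$ is a host plot, and $h(i)=A_0(i)$. All pairs are admissible.
4. For $w\in W_1$ and $v\in\mathcal V_L$, let $s(w,v)$ be the number of hosts $i$ named by $w$ with $h(i)\sim v$. Compute the prices from these scores as described next.

Fix a bijection $\eta$ from $N\times\mathcal V$ to $\{2^{-1},\dots,2^{-n^2}\}$, and give the pair $(x,v)$ the *weight* $s(x,v)-\eta(x,v)$. Distinct matchings then have distinct weights. For $X\subseteq W_1\cup L$, let $M(X)$ be the maximum-weight matching between $X$ and $\mathcal V_L$, and let $f(X)$ be its total score. The perturbations sum to less than $1$, so $f(X)$ is also the maximum total score of such a matching.

Let $\omega$ be the weight of $M(W_1)$, and let $\omega_{-v}$ be the maximum weight of a matching between $W_1$ and $\mathcal V_L\setminus\{v\}$. Set
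$$\pi(\ell,v)=\eta(\ell,v)+\omega-\omega_{-v}.$$
These prices use only the witnesses' reports, so Survey is a cross-voting mechanism. The map $h$ is injective, so every host receives her plot.

We write $X+x$ and $X-x$ for adding and removing an element. Among matchings of $W_1+\ell$, the quantity $s(\ell,v)-\pi(\ell,v)$ is the best weight with $\ell$ matched to $v$, minus the best weight with $\ell$ unmatched. Consequently,
$$\ell\text{ applies for }v\iff(\ell,v)\in M(W_1+\ell).\tag{2}$$

We first show that the guests do nearly as well as $W_1$ would do in their place.

**Lemma 4.3.** $\mathbb E[e(A)]\ge\mathbb E[f(W_1)]/4$.

*Proof.* Condition on $R$, $W_0$, $A_0$ and the host plots. Each remaining agent lies in $W_1$ independently with probability $2/3$. By reciprocity, her scores are the same whether she lies in $W_1$ or in $L$. For sets $D\subseteq X$ of remaining agents,
$$\Pr[W_1=X\setminus D]=2^{-|D|}\Pr[W_1=X].\tag{3}$$
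By (2) and (3), the expected total score of all applications is
$$\sum_X\ \sum_{(\ell,v)\in M(X)}\Pr[W_1=X-\ell]\,s(\ell,v)=\mathbb E[f(W_1)]/2.$$

A *collision* is an unordered pair of guests $\ell,\ell'$ who apply for the same plot $v$. Its *cost* is $\min\{s(\ell,v),s(\ell',v)\}$. Each plot accepts its highest-scoring applicant, so $e(A)$ is at least the total score of all applications minus the total cost of all collisions.

Consider a collision, and let $X=W_1+\ell+\ell'$. We claim that $M(X)$ matches $v$ to $\ell$ or to $\ell'$.

Observe first that, for $X'\subseteq X$, every path or cycle component of $M(X)\triangle M(X')$ contains an agent of $X\setminus X'$. Otherwise, exchanging edges along that component would produce different matchings of $X$ and $X'$ with the same combined weight, contradicting uniqueness.

By (2), we have $M(W_1+\ell)=M_0+(\ell,v)$ and $M(W_1+\ell')=M_0+(\ell',v)$, where $M_0$ is the best matching of $W_1$ that avoids $v$. Suppose that $M(X)$ contains neither $(\ell,v)$ nor $(\ell',v)$. By the observation, the component of $M(X)\triangle M(W_1+\ell)$ that contains $(\ell,v)$ also contains $\ell'$.

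Since $\ell'$ is unmatched in $M(W_1+\ell)$, this component is a path starting at $\ell'$. It moves from agents to plots along $M(X)$, and from plots to agents along $M(W_1+\ell)$. It therefore reaches $v$ before $\ell$. Its segment from $\ell'$ to $v$, together with $(\ell',v)$, is a cycle in $M(X)\triangle M(W_1+\ell')$ that avoids $\ell$. This contradicts the observation and proves the claim.

It follows that $X$ and $v$ determine the collision. One of its guests is the agent $x$ matched to $v$ in $M(X)$, and the other is the agent matched to $v$ in $M(X-x)$. Its cost is at most $s(x,v)$. By (3), the expected total cost is at most
$$\sum_X\frac{\Pr[W_1=X]}{4}\sum_{(x,v)\in M(X)}s(x,v)=\mathbb E[f(W_1)]/4.$$
Subtracting this from the expected total score proves the lemma. ∎

Next we compare $W_1$ with $W_0$. Since $h$ depends on $W_0$, the comparison must hold for all host placements at once.

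Let $g$ be an injective map from a subset of $R$ to $\mathcal V_H$, and let $|g|$ be the size of its domain. For an integer $t\ge1$ and a set $X$ of witnesses, join $x\in X$ to $v\in\mathcal V_L$ if at least $t$ friends $i$ of $x$ have $g(i)\sim v$. Let $\mu(g,t,X)$ be the matching number of this bipartite graph.

**Lemma 4.4.** *With probability at least $1-n^{-4}$, all $g$ and $t$ satisfy*
$$4\mu(g,t,W_1)\ge\mu(g,t,W_0)-64|g|\ln n.$$

*Proof.* Condition on $R$, $L$ and the host plots. Each witness then lies in $W_1$ independently with probability $1/2$. The inequality is trivial if $|g|=0$ or $t>n$.

Fix $g$ and $t$, and let $\mu=\mu(g,t,W_0\cup W_1)\ge\mu(g,t,W_0)$. The inequality is again trivial if $\mu\le64|g|\ln n$. Otherwise, fix a matching of size $\mu$. By Hoeffding's inequality, fewer than $\mu/4$ of its agents lie in $W_1$ with probability at most $\exp(-\mu/8)\le n^{-8|g|}$.

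There are at most $n^{2j+1}$ pairs $(g,t)$ with $|g|=j$ and $t\le n$. The total failure probability is thus at most $\sum_{j\ge1}n^{1-6j}\le n^{-4}$. ∎

The error in Lemma 4.4 is proportional to the number of hosts in $g$. We control it by using, for each score level $t$, only those hosts who have many realized friendships in $A_0$.

**Theorem 4.5.** *Survey is universally truthful and has*
$$\mathbb E[e(A)]\ge\frac{p\,e^*}{4096\,\alpha}-\frac{\nu}{64}.$$

*Proof.* Truthfulness follows from Lemma 3.4. We may assume that $\nu\ge1$, since otherwise $e^*=0$.

Let $e_0$ be the number of edges of $F_0$ realized by $A_0$, and let $d(x)$ be the number of these edges at agent $x$. Each friendship lies in $F_0$ with probability $8/49$, so
$$\mathbb Ee_0\ge e^*/(8\alpha).\tag{4}$$
For $t=1,\dots,n$, let $g_t$ be the restriction of $h$ to the hosts $i$ with $t\le2p\,d(i)$. Define
$$C=\sum_{t=1}^n\big(\mu(g_t,t,W_0)-64|g_t|\ln n\big).$$

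*Step 1: from $C$ to $f(W_1)$.* Build a matching between $W_1$ and $\mathcal V_L$ greedily, in decreasing order of score. For each $t$, its pairs of score at least $t$ form a maximal matching among all such pairs. Hence
$$f(W_1)\ge\frac12\sum_t\mu(h,t,W_1)\ge\frac12\sum_t\mu(g_t,t,W_1).$$
On the event of Lemma 4.4, this is at least $C/8$. We always have $f(W_1)\ge0$ and $C\le n^2$, so
$$8\,\mathbb E[f(W_1)]\ge\mathbb EC-n^{-2}\ge\mathbb EC-\nu/4.\tag{5}$$

*Step 2: many realized edges have their higher-degree end in $R$.* Call a realized edge $\{i,x\}$ of $F_0$, with $i\in R$ and $x\in W_0$, *useful* if $d(i)\ge\max\{d(x),1/p\}$. Let $e_1$ be the number of useful edges.

Exchanging the sets $R$ and $W_0$ preserves the distribution of roles. By reciprocity it also preserves $F_0$, and hence $A_0$ for each choice of the algorithm's random bits. Every realized edge with an endpoint of degree at least $1/p$ is useful before the exchange or after it. By Lemma 2.1, there are at most $2\nu/p$ other realized edges. Therefore
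$$\mathbb Ee_1\ge\mathbb Ee_0/2-\nu/p.\tag{6}$$

*Step 3: a lower bound on $C$.* Condition on the roles and on $A_0$, so that only the choice of host plots is random. Each $i\in R$ is a host with probability $p$, and then lies in the domain of at most $2p\,d(i)$ of the maps $g_t$. Thus
$$\mathbb E\sum_t64|g_t|\ln n\le128p^2e_0\ln n\le pe_0/16.\tag{7}$$

Consider an agent $x\in W_0$ with $o_x\ge1$ useful edges. Let $Z_x$ be the number of these edges whose other endpoint is a host, so that $Z_x\sim\mathrm{Bin}(o_x,p)$. Let $\beta_x=\lceil po_x\rceil$.

Every useful edge $\{i,x\}$ has $d(i)\ge\max\{o_x,1/p\}$, and hence $\beta_x\le2p\,d(i)$. So all $Z_x$ of these hosts lie in the domain of $g_t$ whenever $t\le\beta_x$. If $A_0(x)$ is a guest plot, then $(x,A_0(x))$ is an edge of the graph defining $\mu(g_t,t,W_0)$ for every $t\le\min\{Z_x,\beta_x\}$. These edges are disjoint for different $x$.

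For integers $z\ge0$ and $\beta\ge1$ we have $\min\{z,\beta\}\ge z-z(z-1)/(2\beta)$. Indeed, if $z=\beta+j$ with $j\ge1$, then $z(z-1)\ge2\beta j$. It follows that
$$\mathbb E\min\{Z_x,\beta_x\}\ge po_x-\frac{(po_x)^2}{2\beta_x}\ge\frac{po_x}{2}.$$
Independently of $Z_x$, the plot $A_0(x)$ is a guest plot with probability $1-p\ge1/2$. Summing over $x$ gives
$$\mathbb E\sum_t\mu(g_t,t,W_0)\ge pe_1/4.\tag{8}$$

Removing the conditioning and combining (6)–(8), we obtain $\mathbb EC\ge p\,\mathbb Ee_0/16-\nu/4$. Lemma 4.3, (4) and (5) now give
$$\mathbb E[e(A)]\ge\frac1{32}\Big(\frac{p\,e^*}{128\,\alpha}-\frac\nu2\Big).\qquad∎$$

### 4.3 Combining the Mechanisms

Mirror compensates for the additive loss of Survey.

**Corollary 4.6.** *Given an $\alpha$-approximation algorithm for $\mathcal G$, there is a cross-voting mechanism with $\mathbb E[e(A)]\ge e^*/O(\min\{\Delta,\alpha\log n\})$. It runs in polynomial time, apart from at most one call to the algorithm.*

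*Proof.* Mirror alone gives $e^*/(8192\Delta)$, by Theorem 4.2 and Lemma 2.1. Alternatively, run Survey with probability $1/65$ and Mirror otherwise. The terms in $\nu$ cancel, leaving $pe^*/(65\cdot4096\,\alpha)$. ∎

**Remark 4.7.** Cross-voting never reads plot values, and no agent can affect her own plot. Corollary 4.6 therefore holds, with universal truthfulness, for arbitrary real plot values.

We can now prove our main result.

**Theorem 4.8.** *Consider binary plot values and reciprocal friendships of common value $\varphi>0$, and allow partial allocations. For every plot graph $\mathcal G$ and every $\alpha$-approximation algorithm for $\mathcal G$, there is a universally truthful mechanism with ratio*
$$\min\Big\{\rho,\ \frac4{\min\{1,\varphi\}}\Big\}+O\big(\min\{\Delta,\ \alpha\log n\}\big).$$
*If $\rho$ is replaced by the number of colors in a given proper coloring of $\mathcal G$, the mechanism runs in polynomial time, apart from at most one call to the algorithm.*

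*Proof.* Propositions 3.1 and 3.2 give a truthful mechanism with welfare at least $P^*/r_1$, where $r_1$ is the first term. Corollary 4.6 gives a universally truthful mechanism with expected welfare at least $2\varphi e^*/r_2$, where $r_2$ is the second term. Run them with probabilities proportional to $r_1$ and $r_2$. By (1), the expected welfare is at least $\mathrm{OPT}/(r_1+r_2)$. ∎

Exhaustive search has $\alpha=1$. Maximum Quadratic Assignment with non-negative weights has a polynomial-time $O(\sqrt n)$-approximation [18], which gives $\alpha=O(\sqrt n)$ on every map. When adjacency means sharing a border, the plot graph is planar and we can do much better.

**Corollary 4.9.** *In the setting of Theorem 4.8, planar plot graphs admit a polynomial-time universally truthful mechanism with ratio $O(\min\{\Delta,\log n\})$, for every $\varphi>0$.*

*Proof.* Planar graphs can be $5$-colored in polynomial time, so it suffices to achieve $\alpha=O(1)$.

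Label every agent and every plot as a *center* or a *leaf* by a fair coin. Take an unused center agent with the most unused leaf friends, and an unused center plot with the most unused leaf neighbors. Let $t$ be the smaller of these two numbers. Place the agent on the plot, and place $t$ of these friends on these neighbors. Repeat as long as a step with $t\ge1$ is possible.

The friendships realized by an allocation attaining $e^*$ form a planar graph. Such a graph is a union of three forests (see, e.g., [8]), and hence of six star forests. One of these has at least $e^*/6$ edges. Call an edge of this star forest *available* if its two agents and two plots are unused and are labeled according to their roles in the star. Initially, each edge is available with probability $1/16$.

During a step of size $t$, no star has more than $t$ available edges. The two centers used in the step therefore destroy at most $2t$ available edges, and the $2t$ leaves destroy at most $2t$ more. At the end no edge is available. Thus we realize at least $e^*/384$ friendships in expectation. ∎

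### 4.4 Housing (Almost) Everyone

The mechanisms above may leave many plots vacant. By Lemma 3.4, we can confine them to a small part of the village and house everyone else.

**Theorem 4.10.** *For binary plot values, reciprocal friendships of common value $\varphi>0$ and every plot graph, there are universally truthful mechanisms with the following guarantees.*

- *(a) For any $\varepsilon\in[2/n,1]$, at least $(1-\varepsilon)n$ agents always receive plots, and the ratio is $4/\min\{1,\varphi\}+O(\varepsilon^{-4}\log n)$.*
- *(b) The allocation is always complete, the running time is polynomial, and the ratio is $4/\min\{1,\varphi\}+O(\Delta^4)$.*

*Proof.* Invite-SD is complete. As in Theorem 4.8, it therefore suffices to approximate $e^*$.

(a) Choose $\lfloor\varepsilon n\rfloor$ agents and, independently, $\lfloor\varepsilon n\rfloor$ plots uniformly at random. Place the other agents on the other plots without reading their reports. Run the mechanism of Corollary 4.6, with $\alpha=1$, on the chosen agents and plots.

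A chosen agent's utility from unchosen neighbors depends only on her own plot, which she cannot affect. Hence truthfulness is preserved. A friendship realized by an allocation attaining $e^*$ has both of its agents and both of its plots chosen with probability $\Omega(\varepsilon^4)$, which gives the ratio.

(b) If $n<8\Delta$, a uniformly random complete allocation realizes each friendship with probability at least $2/n^2=\Omega(\Delta^{-2})$. So assume that $n\ge8\Delta$.

Let $k$ be the matching number of $\mathcal G$, and let $\mathcal V'$ be the set of endpoints of a matching with $\lceil k/(4\Delta)\rceil$ edges. At most $2\Delta\lceil k/(4\Delta)\rceil\le n/2$ plots lie in $\mathcal V'$ or next to it. Among the other plots, choose a maximal independent set $J$. Then $|J|\ge n/(4\Delta)\ge2$.

Start from a uniformly random complete allocation, and let $N'$ be the set of agents placed in $J$. Run Mirror on $N'$ and $\mathcal V'$. Each agent who wins a plot swaps places with its initial occupant.

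The reports of agents outside $N'$ are ignored. An agent of $N'$ cannot affect whether she wins a plot, or which one. If she does not win, she stays in $J$ and her neighbors are fixed. If she wins, her neighbors outside $\mathcal V'$ are fixed, and each plot that Mirror leaves vacant keeps a fixed occupant. Whether or not that occupant is her friend, Lemma 3.4 shows that the truth is optimal.

Finally, fix a matching of $\lceil\nu/(4\Delta)\rceil$ edges in $F$. Each of its edges lies inside $N'$ with probability at least $1/(32\Delta^2)$. By Theorem 4.2 and Lemma 2.1, we realize $\Omega(\nu/\Delta^3)=\Omega(e^*/\Delta^4)$ friendships in expectation. ∎

## 5 Limits of Truthful Mechanisms

Our lower bounds allow partial allocations and unlimited computation. The first shows that reciprocity is responsible for the gap between logarithmic and nearly linear ratios.

**Theorem 5.1.** *Let $\mathcal G$ be a star. For every $\varphi>0$ and every mechanism that is truthful in expectation, there is an instance, not necessarily reciprocal, in which all plot values are $0$ and $\mathbb E[\mathrm{SW}(A)]=O(\log n/n)\cdot\mathrm{OPT}$.*

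*Proof.* Give each agent $j$ a single friend $\sigma(j)\neq j$, chosen uniformly and independently. Let $D$ be the largest number of agents who have the same friend. By Chernoff bounds, $\mathbb ED=O(\log n)$.

Every adjacency involves the center, so every allocation has welfare at most $\varphi(D+1)$. Hence some agent $i$ is adjacent to $\sigma(i)$ with probability at most $(\mathbb ED+1)/n$.

Now change her type to $S_i=N\setminus\{i\}$. For each $j$ and each profile of the others, she is no more likely to be adjacent to $j$ than when she reports $\{j\}$. Otherwise the type $\{j\}$ would gain by naming everyone. Summing over $j$ and averaging over the other agents' types, we find that she has at most $\mathbb ED+1$ neighbors in expectation.

The other agents have total utility at most $\varphi(D+1)$. So the expected welfare is $O(\varphi\log n)$ for some choice of their types. On the other hand, a complete allocation with $i$ at the center has welfare at least $\varphi(n-1)$. ∎

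Next we show that the Hall ratio in Theorem 4.8 cannot be avoided.

**Theorem 5.2.** *Let $\mathcal G$ consist of any graph on $m\ge2$ plots together with $n-m$ isolated plots, where $n\ge m^4$. Let $0<\varphi\le m^{-3}$. Every mechanism that is truthful in expectation has ratio at least $\rho-2$, even if friendships are reciprocal and public.*

*Proof.* Adding an isolated plot to a set increases both its size and its independence number by one. Hence $\rho=|U|/\mathrm{ind}(U)$ for some subset $U$ of the first $m$ plots.

Let all agents be friends with each other, and choose an injection $\kappa:U\to N$ uniformly at random. Agent $\kappa(v)$ values only $v$, and all other agents value no plot. Then $\mathrm{OPT}\ge|U|$.

Fix $v\in U$ and the restriction of $\kappa$ to $U-v$. Consider the instance in which $\kappa(v)$ also values no plot. This instance does not depend on $\kappa(v)$, which is uniform over more than $n-m$ agents. In any allocation, the agents' numbers of neighbors sum to at most $m(m-1)$. So in this instance the expected number of neighbors of $\kappa(v)$ is at most
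$$\frac{m(m-1)}{n-m}\le\frac1{m^2}.$$
Her utility there is $\varphi$ times her number of neighbors, and she could claim to value $v$. By truthfulness, the same bound holds in the original instance.

Thus, in expectation, at most $1/m$ agents of $\kappa(U)$ have a neighbor. Those who receive their valued plot and have no neighbor occupy an independent subset of $U$. Friendships contribute at most $\varphi m^2\le1/m$ to the welfare. For some $\kappa$, therefore, $\mathbb E[\mathrm{SW}(A)]\le\mathrm{ind}(U)+2/m$. Since $\rho\le m$, the ratio is at least $\rho/(1+2/m)\ge\rho-2$. ∎

To summarize, under the assumptions of Theorem 5.2 the best truthful ratio lies between $\rho-2$ and $\rho+O(\log n)$.

Finally, some restriction on friendship values is needed, even if they are symmetric. Let $\mathcal G$ have a single edge, let all plot values be $0$, and let the agents form $n/2$ pairs whose friendship values are private. If all these values are $1$, some pair is made adjacent with probability at most $2/n$. Raise the values of its two members to $n$, one at a time. By truthfulness, neither change increases that probability. The expected welfare is then at most $6$, whereas the optimum is $2n$.

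## 6 Conclusions and Future Work

With binary plot values and mutual friendships of a common value $\varphi\ge1$, truthfulness costs at most a logarithmic factor in welfare. This holds for every social network and every map, provided that a small constant fraction of the buyers may remain unassigned. Without reciprocity, the cost can be nearly linear.

Three questions remain. First, can the logarithm be replaced by a constant? It enters our analysis only through the union bound in Lemma 4.4. Second, for $\varphi\ge1$, can one house every buyer and keep a polylogarithmic ratio on maps of arbitrary degree? The obstacle is that a witness who receives a plot acquires an interest in where the others are placed. Third, what can be achieved when friendship values are private but lie in a bounded range?
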